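# A Short Proof of Fast Convergence of Independent Natural Policy Gradient for Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Sun, Liu, Zhou, Kumar and Shahrampour that independent natural policy gradient (NPG) in a Markov potential game has average Nash gap $\mathcal O(1/K)$ after $K$ iterations, with a constant governed by the *suboptimality gap*. Applying $e^x\ge 1+x$ to the ratio of two consecutive joint policies shows that the potential increases by at least a multiple of the variance of the advantages. That variance in turn bounds the Nash gap. The argument gives the original bound with one term deleted. It also permits a step size $\sqrt n$ times larger, where $n$ is the number of agents, which removes the factor $\sqrt n$ from the rate.

## 1 Introduction

Markov potential games (MPGs) are a standard model in multi-agent reinforcement learning. In an MPG, the gain of any agent who changes policy alone equals the change in a common potential. A basic algorithm for finding a Nash equilibrium (NE) of such a game is independent NPG, in which each agent reweights its own actions exponentially according to their advantages.

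The analysis has two difficulties. The agents move simultaneously, whereas the potential describes only unilateral moves. Also, the progress of one small step must be compared with the gain from a full best response. Sun et al. [15, Theorem 3.6] overcame both and obtained iteration complexity $\mathcal O(1/\epsilon)$ under a positive suboptimality gap (see Table 1).

**Table 1.** Iteration complexity of independent NPG in MPGs. The constants $M$ and $c$ are defined in Section 3.2, and $\delta$ is a lower bound on the suboptimality gap.

| Analysis | Iteration complexity |
|---|---|
| Zhang et al. [16] | $\mathcal O\big(\frac{nM\phi_{\max}^2}{(1-\gamma)^3c\,\epsilon^2}\big)$ |
| Alatur et al. [1, note to Table I] | $\mathcal O\big(\frac{\sqrt nM\phi_{\max}^2}{(1-\gamma)^3c\,\epsilon^2}\big)$ |
| Sun et al. [15] | $\mathcal O\big(\frac{\sqrt nM\phi_{\max}^2}{(1-\gamma)^2c\,\delta\,\epsilon}\big)$ |
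| This paper, Theorem 3.5 | $\mathcal O\big(\frac{M\phi_{\max}^2}{(1-\gamma)^2c\,\delta\,\epsilon}\big)$ |

**Contributions.** We handle both difficulties with one quantity, the variance of the advantages under the *current* policy. Section 3.1 states two elementary inequalities for this variance and illustrates them on static games. Section 3.2 deduces a stronger form of the main theorem of [15]. Section 3.3, which the main proof does not need, treats the asymptotic suboptimality gap. The three lemmas are proved in the appendix in a few lines each, and no result from the literature is assumed.

### 1.1 Related Literature

**Markov Potential Games.** Finite-time guarantees for independent policy gradient in MPGs were given in [12, 17, 7]. For NPG, Fox et al. [9] proved asymptotic convergence, and Zhang et al. [16] obtained an $\mathcal O(1/\epsilon^2)$ bound in terms of $M$ and $c$. Alatur et al. [1] reduced its dependence on $n$ to $\sqrt n$. Recent work such as [8] considers bandit feedback and approximate potentials. The use of the suboptimality gap in MPGs is due to [15]. We keep their overall plan of bounding the Nash gap by a potential increment and summing.

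**Policy Gradient in Games.** The closest predecessor of our Lemma 3.1 is due to Cen, Chen and Chi [4, Lemma 4.3]. For static, entropy-regularized potential games, they bound the potential increment from below by the symmetrized Kullback–Leibler (KL) divergence between consecutive joint policies. They exploit the additivity of log-likelihood ratios over agents, and they already allow a step size that depends on $\phi_{\max}$ rather than on $n$.

The individual devices in our proof are also known. Bounding a likelihood ratio below through its logarithm and integrating against a nonnegative reward is the expectation-maximization idea, as in Baum and Eagon [3] and Dayan and Hinton [6]. Palaiopanos et al. [14] applied the Baum–Eagon inequality to linear multiplicative weights in congestion games. Our estimate of the normalizing constant is standard for exponential weights [2]. The independent-copy identity in Lemma 3.2 is classical, and Liu, Li and Wei [13] use its covariance form in their single-agent analysis. Our contribution is to combine these devices so that the theorem of [15] follows directly.

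## 2 Problem Formulation

A stochastic game has $n$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. Its transition kernel is $P$, its rewards are $r_i:\mathcal S\times\mathcal A\to[0,1]$, its discount factor is $\gamma\in(0,1)$, and its initial distribution is $\rho$. Policies are stationary and have the product form $\pi(\boldsymbol a|s)=\prod_i\pi_i(a_i|s)$. The index $-i$ refers to all agents other than $i$.

For any reward function $u:\mathcal S\times\mathcal A\to\mathbb R$, put

$$
V_u^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tu(s^t,\boldsymbol a^t)\,\Big|\,s^0=s\Big],\qquad
Q_u^\pi(s,\boldsymbol a)=u(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V_u^\pi(s').
$$

The Bellman equation reads $V_u^\pi(s)=\mathbb E_{\boldsymbol a\sim\pi(\cdot|s)}Q_u^\pi(s,\boldsymbol a)$. We write $V_u^\pi(\rho)=\mathbb E_{s\sim\rho}V_u^\pi(s)$, and we use the subscript $i$ when $u=r_i$. The marginalized advantage and the state visitation distribution are

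$$
\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q_i^\pi(s,a_i,a_{-i})-V_i^\pi(s),\qquad
d_\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\rho(s^t=s).
$$

**Definition 2.1** ([17, 15]). The game is an MPG with potential $\phi:\mathcal S\times\mathcal A\to[0,\phi_{\max}]$ if $\Phi^\pi:=V_\phi^\pi$ satisfies

$$
V_i^{\pi_i',\pi_{-i}}(s)-V_i^{\pi}(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^{\pi}(s)\qquad\text{for all } i,\ s,\ \pi,\ \pi_i'.
$$

In particular, $\Phi^\pi$ and $Q_\phi^\pi$ take values in $[0,\phi_{\max}/(1-\gamma)]$.

### 2.1 Optimality Conditions

Distance from equilibrium is measured by

$$
\text{NE-gap}(\pi)=\max_{i,\,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)\big],
$$

and $\pi$ is an $\epsilon$-NE if this is at most $\epsilon$. We use the performance difference identity [10],

$$
V_u^{\pi'}(\rho)-V_u^\pi(\rho)=\frac1{1-\gamma}\sum_sd_\rho^{\pi'}(s)\Big[\mathbb E_{\boldsymbol a\sim\pi'(\cdot|s)}Q_u^\pi(s,\boldsymbol a)-V_u^\pi(s)\Big].\tag{1}
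$$

Both sides equal $\mathbb E^{\pi'}_\rho\sum_t\gamma^t[u(s^t,\boldsymbol a^t)+\gamma V_u^\pi(s^{t+1})-V_u^\pi(s^t)]$, the left by telescoping and the right by conditioning on $s^t$. Taking $u=r_i$ and $\pi'=(\pi_i',\pi_{-i})$ gives

$$
\text{NE-gap}(\pi)\le\frac1{1-\gamma}\max_{i,s,a_i}\bar A_i^\pi(s,a_i).\tag{2}
$$

## 3 Main Results

Throughout, the initial policy is a softmax policy, so every iterate gives positive probability to every action.

### 3.1 Warm-Up: Potential Games

A static potential game has no states, and it has a function $\phi:\mathcal A\to[0,\phi_{\max}]$ such that $r_i-\phi$ does not depend on $a_i$.

**Algorithm Update.** With $\bar r_i^k(a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}^k}r_i(a_i,a_{-i})$, the NPG iteration is

$$
\pi_i^{k+1}(a_i)\propto\pi_i^k(a_i)\exp\big(\eta\,\bar r_i^k(a_i)\big).\tag{3}
$$

The first lemma controls a simultaneous step of all agents.

**Lemma 3.1.** *Let $p=\prod_ip_i$ be a product distribution with full support on $\mathcal A$, and let $F:\mathcal A\to[0,B]$. Define*

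$$
X_i(a_i)=\mathbb E_p[F\mid a_i]-\mathbb E_pF,\qquad v=\sum_i\mathbb E_pX_i^2 .
$$

*If $0<\beta\le\frac1{2B}$ and $q=\prod_iq_i$ with $q_i\propto p_ie^{\beta X_i}$, then*

$$
\mathbb E_qF-\mathbb E_pF\ge\tfrac12\beta v .
$$

The proof bounds $q/p$ from below by a sum of functions of single actions. Since $F\ge0$, this bound can be integrated against $F$, and no interaction terms between agents arise. The second lemma compares a variance with a maximum.

**Lemma 3.2.** *Let $X$ be a random variable with mean zero and finitely many values, the largest being $g$. Suppose that $\mathbb P(X=g)\ge c>0$ and that every other value is at most $g-\delta$, where $\delta>0$. Then*

$$
g\le\frac{\mathbb EX^2}{c\,\delta}.
$$

Let $c_K$ be the least probability that $\pi_i^k$ assigns to the set of maximizers of $\bar r_i^k$, over all $i$ and all $k<K$. Let $\delta_K$ be the least difference between the two largest distinct values of $\bar r_i^k$, over the same range. Here and below, a constant function is assigned the difference $+\infty$, and $1/\infty=0$. Lemma 3.2 is trivial for constant $X$, since then $g=0$.

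**Theorem 3.3.** *In a static potential game, update (3) with $0<\eta\le\frac1{2\phi_{\max}}$ satisfies, for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{2\phi_{\max}}{\eta\,c_K\delta_KK}.
$$

*Proof.* In Lemma 3.1 take $p=\pi^k$, $F=\phi$ and $\beta=\eta$. Then $X_i=\bar r_i^k-\langle\pi_i^k,\bar r_i^k\rangle$, so $q=\pi^{k+1}$. Lemmas 3.2 and 3.1 give

$$
\text{NE-gap}(\pi^k)=\max_{i,a_i}X_i(a_i)\le\frac v{c_K\delta_K}\le\frac{2\,(\mathbb E_{\pi^{k+1}}\phi-\mathbb E_{\pi^k}\phi)}{\eta\,c_K\delta_K}.
$$

Sum over $k<K$. $\square$

### 3.2 General Markov Potential Games

**Algorithm Update.** In an MPG, independent NPG takes the form [16, 15]

$$
\pi_i^{k+1}(a_i|s)\propto\pi_i^k(a_i|s)\exp\Big(\frac{\eta\,\bar A_i^{\pi^k}(s,a_i)}{1-\gamma}\Big).\tag{4}
$$

To use Lemma 3.1 at a state, we need the advantages of all agents to be the centered marginals of a single function. This fact is equivalent to [15, Lemma 3.4]. In Appendix B we read it off from the Bellman equation.

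**Lemma 3.4.** *In an MPG, for all $\pi$, $i$, $s$ and $a_i$,*

$$
\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q_\phi^\pi(s,a_i,a_{-i})-\Phi^\pi(s).
$$

We make the same exploration assumption as [15].

**Assumption 3.1.** $M:=\sup_\pi\max_s1/d_\rho^\pi(s)$ is finite.

Call the maximizers of $\bar A_i^{\pi^k}(s,\cdot)$ the *best actions* for $(i,s)$ at iteration $k$. Let $c^k$ be the minimum over $(i,s)$ of their total probability under $\pi_i^k(\cdot|s)$. Let $\delta^k$ be the minimum over $(i,s)$ of the difference between the two largest distinct values of $\bar A_i^{\pi^k}(s,\cdot)$. Set

$$
c_K=\min_{0\le k<K}c^k,\qquad c=\inf_{k\ge0}c^k,\qquad\delta_K=\min_{0\le k<K}\delta^k .
$$

Both $c_K$ and $\delta_K$ are always positive, and $c_K\ge c$.

**Theorem 3.5.** *In an MPG satisfying Assumption 3.1, update (4) with $0<\eta\le\frac{(1-\gamma)^2}{2\phi_{\max}}$ satisfies, for every $K\ge1$,*

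$$
\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{2M\phi_{\max}}{\eta\,c_K\delta_KK}.\tag{5}
$$

*Proof.* Let

$$
v^k=\sum_{s,i,a_i}\pi_i^k(a_i|s)\,\bar A_i^{\pi^k}(s,a_i)^2 .
$$

At each state $s$, apply Lemma 3.1 with

$$
p=\pi^k(\cdot|s),\qquad F=Q_\phi^{\pi^k}(s,\cdot),\qquad B=\frac{\phi_{\max}}{1-\gamma},\qquad\beta=\frac\eta{1-\gamma}\le\frac1{2B}.
$$

By Lemma 3.4, $X_i=\bar A_i^{\pi^k}(s,\cdot)$, so $q=\pi^{k+1}(\cdot|s)$. Insert the resulting bounds into (1) with $u=\phi$, and use $d_\rho^{\pi^{k+1}}(s)\ge1/M$. This gives

$$
\Phi^{\pi^{k+1}}(\rho)-\Phi^{\pi^k}(\rho)\ge\frac{\eta\,v^k}{2M(1-\gamma)^2}.\tag{6}
$$

At every state, each $X_i$ has mean zero and second moment at most $v^k$. Hence (2), Lemma 3.2 and (6) give

$$
\text{NE-gap}(\pi^k)\le\frac{v^k}{(1-\gamma)\,c^k\delta^k}\le\frac{2M(1-\gamma)}{\eta\,c^k\delta^k}\Big[\Phi^{\pi^{k+1}}(\rho)-\Phi^{\pi^k}(\rho)\Big].\tag{7}
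$$

The increments in brackets are nonnegative and sum to at most $\phi_{\max}/(1-\gamma)$. Summing (7) over $k<K$ proves (5). $\square$

**Discussion and Comparison on Convergence Rate.** Theorem 3.6 of [15] assumes in addition that stationary points are isolated. It takes $\eta=\frac{(1-\gamma)^2}{2\sqrt n\,\phi_{\max}}$ and bounds the average gap by

$$
\frac{2M\phi_{\max}}{K(1-\gamma)}\Big(1+\frac{2\sqrt n\,\phi_{\max}}{c\,\delta_K(1-\gamma)}\Big).
$$

This step size is allowed in Theorem 3.5, and for it the right side of (5) equals

$$
\frac{2M\phi_{\max}}{K(1-\gamma)}\cdot\frac{2\sqrt n\,\phi_{\max}}{c_K\,\delta_K(1-\gamma)}.
$$

Since $c_K\ge c$, their theorem follows with its exact constants. The largest step size allowed in Theorem 3.5 removes the factor $\sqrt n$, although $\phi_{\max}$ may itself grow with $n$ in some games.

In their theorem, isolation serves only to support the assertion $c>0$, which [15] takes from [16, Eq. (11)] without proof. We neither use nor reprove that assertion, because (5) involves only the positive number $c_K$.

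**Comparison of Proofs.** The proof in [15] runs through the inner product $\sum_i\langle\pi_i^{k+1}-\pi_i^k,\bar A_i^{\pi^k}\rangle$, which involves the updated policy.

- To relate this quantity to the potential, [15, Lemma 3.5] changes one agent at a time and bounds the resulting errors in total variation. It then applies Young's inequality, Pinsker's inequality and an identity for the symmetrized KL divergence. Lemma 3.1 replaces these steps by one pointwise inequality.
- To relate it to the NE-gap, [15, Lemmas B.3 and D.1] estimate a ratio of exponential sums by an induction over actions. Lemma 3.2 replaces this by one line with no exponentials.

One could shorten that proof by adapting the divergence bound of [4] and the covariance identity of [13]. The result would still run through the same inner product, so it would need both a divergence estimate and an estimate for an exponentially tilted mean. Working with the variance removes this intermediate quantity.

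### 3.3 The Role of the Suboptimality Gap

The gap enters only through Lemma 3.2. Using the trivial bound $\mathbb EX^2\ge c\,g^2$ in its place gives $\text{NE-gap}(\pi^k)^2\le v^k/((1-\gamma)^2c^k)$. Summing with (6) yields

$$
\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)^2\le\frac{2M\phi_{\max}}{(1-\gamma)\,\eta\,c_KK}.
$$

At the largest allowed step size, this is the $\mathcal O(1/\epsilon^2)$ guarantee of [16, 1] without the factor $n$ or $\sqrt n$.

**Theoretical Relaxation.** To obtain an $\mathcal O(1/K)$ rate, Sun et al. assume that $\delta^k$ tends to a limit $\delta^*>0$. That hypothesis implies the following one.

**Assumption 3.2.** There are $\delta^*\in(0,\infty)$ and $K'$ such that $\delta^k\ge\delta^*/2$ for all $k\ge K'$.

Under this assumption, positivity of $c$ can be proved directly, without isolation. The last step of the proof is the familiar geometric decay of inferior actions under exponential weights [5, 11].

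**Proposition 3.1.** *Under the hypotheses of Theorem 3.5 and Assumption 3.2, $c^k\to1$. In particular, $c>0$.*

**Corollary 3.5.1.** *Under the same hypotheses, for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{\phi_{\max}}K\Big(\frac{4M}{\eta\,c\,\delta^*}+\frac{K'}{1-\gamma}\Big).
$$

At the step size of [15], this implies their Corollary 3.6.1.

## 4 Conclusion and Discussion

The fast rate of independent NPG follows from two facts about the variance of the advantages: it is at most a multiple of the potential increment, and at least a multiple of the NE-gap. This proves the main theorem of [15] with a smaller bound, for a wider range of step sizes, and without isolated stationary points.

The bound still depends on the trajectory through $c_K$ and $\delta_K$, and it assumes exact policy evaluation. Two side results of [15] are not covered. Their static theorem uses the step size $1/(2\sqrt n)$, which lies in the range of our Theorem 3.3 only when $\phi_{\max}\le\sqrt n$. Their appendix also treats potentials that need not be discounted sums of a stage function $\phi$, whereas our argument uses $Q_\phi^\pi$.

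## Appendix A: Proofs for Potential Games in Section 3.1

**Proof of Lemma 3.1.** We have $\mathbb E_pX_i=0$ and $|\beta X_i|\le\frac12$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_pe^{\beta X_i}\le1+\beta^2\mathbb E_pX_i^2\le\exp\big(\beta^2\mathbb E_pX_i^2\big).
$$

Therefore, at every joint action,

$$
\frac qp=\prod_i\frac{e^{\beta X_i}}{\mathbb E_pe^{\beta X_i}}\ge\exp\Big(\beta\sum_iX_i-\beta^2v\Big)\ge1+\beta\sum_iX_i-\beta^2v.\tag{8}
$$

Multiply by $F\ge0$ and take $\mathbb E_p$. Conditioning on $a_i$ gives $\mathbb E_p[FX_i]=\mathbb E_p[(X_i+\mathbb E_pF)X_i]=\mathbb E_pX_i^2$, so

$$
\mathbb E_qF-\mathbb E_pF\ge\beta v-\beta^2v\,\mathbb E_pF\ge\beta v\,(1-\beta B)\ge\tfrac12\beta v.\qquad\square
$$

**Proof of Lemma 3.2.** Let $Y$ be an independent copy of $X$. Then $X-Y$ is symmetric with second moment $2\,\mathbb EX^2$, and $g-Y$ is either zero or at least $\delta$. Hence

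$$
\mathbb EX^2=\mathbb E\big[(X-Y)^2\mathbf 1_{X\ge Y}\big]\ge\mathbb P(X=g)\,\mathbb E\big[(g-Y)^2\big]\ge c\,\delta\,\mathbb E[g-Y]=c\,\delta\,g.\qquad\square
$$

## Appendix B: Proofs for Markov Potential Games in Section 3.2

**Proof of Lemma 3.4.** Let $\pi'$ be obtained from $\pi$ by making agent $i$ play $a_i$ in every state. By Definition 2.1,

$$
W:=V_i^\pi-\Phi^\pi=V_i^{\pi'}-\Phi^{\pi'}.
$$

So $W$ is the value function of $\pi'$ for the reward $r_i-\phi$. With $\boldsymbol a=(a_i,a_{-i})$ and $a_{-i}\sim\pi_{-i}(\cdot|s)$, its Bellman equation is

$$
W(s)=\mathbb E_{a_{-i}}\Big[(r_i-\phi)(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)W(s')\Big].
$$

Substituting $W=V_i^\pi-\Phi^\pi$ on both sides gives

$$
V_i^\pi(s)-\Phi^\pi(s)=\mathbb E_{a_{-i}}\big[Q_i^\pi(s,\boldsymbol a)-Q_\phi^\pi(s,\boldsymbol a)\big],
$$

which rearranges to the claim. $\square$

## Appendix C: Proofs for Section 3.3

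**Proof of Proposition 3.1.** Put $\beta=\eta/(1-\gamma)$ and $\delta=\delta^*/2$. By (6), $\sum_kv^k<\infty$, so $v^k\to0$.

Fix a state and use the notation in the proof of Theorem 3.5. The $X_i$ are independent and centered, so $\mathbb E_p[(\sum_iX_i)^2]=v\le v^k$. By (8) and the Cauchy–Schwarz inequality,

$$
\|\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s)\|_1=2\,\mathbb E_p\big[(1-q/p)_+\big]\le2\beta\sqrt{v^k}+2\beta^2v^k\longrightarrow0 .
$$

The map $\pi\mapsto\bar A_i^\pi$ is a uniformly convergent series of polynomials on the compact set of policies, so it is uniformly continuous. Hence there is $k_0\ge K'$ such that, for $k\ge k_0$, every marginalized advantage changes by less than $\delta/2$ between iterations $k$ and $k+1$.

Fix $(i,s)$ and $k\ge k_0$. An action that is best at one of these two iterations is less than $\delta$ below the maximum at the other. Since $\delta^k,\delta^{k+1}\ge\delta$, it is best at both. The set of best actions is therefore the same for all $k\ge k_0$.

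Let $m_k>0$ be the probability of this set under $\pi_i^k(\cdot|s)$. Update (4) gives

$$
\frac{1-m_{k+1}}{m_{k+1}}\le e^{-\beta\delta}\,\frac{1-m_k}{m_k}\qquad(k\ge k_0),
$$

so $m_k\to1$. There are finitely many pairs $(i,s)$, so $c^k\to1$. Every $c^k$ is positive, and hence $c>0$. $\square$

**Proof of Corollary 3.5.1.** By Definition 2.1, each term with $k<K'$ is at most $\phi_{\max}/(1-\gamma)$. For $k\ge K'$ we have $c^k\delta^k\ge c\,\delta^*/2$, so by (7) these terms sum to at most $4M\phi_{\max}/(\eta\,c\,\delta^*)$. Add the two contributions and divide by $K$. $\square$
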